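# Error-Free Equivariant Quantum Graph Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a single equivariant quantum graph circuit can compute if it may not err on any graph, of any size. To each circuit we attach an integer $m$, read off from the spectra of its edge gates. We prove that the node classifiers computable without error are exactly those of message-passing networks whose sums overflow modulo $m$. This holds even for Hamiltonian circuits, which have non-commuting edge terms and no strict light cone. For graph-level functions, the distinguishing power is, up to taking disjoint copies, exactly that of the Weisfeiler-Leman test with counts reduced modulo $m$. These circuits are known to be universal approximators on bounded graphs. Yet none of them decides with certainty whether an arbitrary graph has an edge.

## 1. Introduction

Models for graph learning share their parameters across nodes and edges, so one model can be run on inputs of every size. Mernyei et al. (2022) brought this principle to quantum computing with *equivariant quantum graph circuits* (EQGCs). They studied a class generated by Hamiltonians (EH-QGCs) and a subclass with commuting edge gates (EDU-QGCs).

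They proved two results on expressivity. First, EDU-QGCs simulate message-passing neural networks (MPNNs) in fixed-point arithmetic, with no error. Second, they represent any function on graphs of bounded size, with any positive error probability. The second construction obtains random node identifiers from superpositions, and its width grows as the graphs get larger or the error gets smaller.

How much of this power is left when the circuit is fixed and must always be right? Classically, an algorithm that never errs can have all its random bits set to zero. No such argument applies to quantum circuits, since interference can cancel the unlucky branches. Indeed, anonymous quantum networks of known size can elect a leader with certainty (Tani et al., 2012).

We answer the question with the following contributions:

- We define the *modulus* of a circuit, an integer that depends only on the eigenvalues of its edge terms (Section 4).
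- We show that error-free EH-QGCs, error-free EDU-QGCs and MPNNs with modular sums compute the same node classifiers, modulus for modulus. Thus the overflowing addition used by Mernyei et al. already gives everything (Section 5.1).
- We determine the distinguishing power of error-free circuits on whole graphs, up to disjoint copies. Here individual measurements may be random, and the classical aggregator is unrestricted (Section 5.2).
- We show that the copies cannot be avoided, and bound the cost of small error for one task that the theorems rule out (Section 6).

Section 2 discusses earlier work, Sections 3 and 4 define the classical and quantum models, and Section 7 lists open questions. Complete proofs are in the appendices.

## 2. Related Work

MPNNs are bounded by the 1-dimensional Weisfeiler-Leman test, or 1-WL (Xu et al., 2019; Morris et al., 2019). Barceló et al. (2020) studied the classifiers that one network expresses on all graphs, and we adopt this viewpoint. Random features make MPNNs universal on bounded graphs if errors are allowed (Abboud et al., 2021). Recent work on quantum graph models studies how to go beyond 1-WL or separate non-isomorphic graphs (Raj et al., 2026; Beasley & Montanaro, 2026).

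The closest results come from distributed computing, where Angluin (1980) showed that classical executions lift to covering graphs. Coiteux-Roy et al. (2026) use matrix product states and a nilpotency argument to show that fast anonymous quantum algorithms cannot color cycles with certainty. Di Molfetta & Camilli (2026) prove a covering lemma for synchronous quantum protocols: local outcomes remain possible on the universal cover and on finite covers with sufficiently long cycles. For EDU-QGCs, the ordinary 1-WL bound on error-free node classifiers is essentially a consequence of their lemma, and we do not claim it. Our Lemmas A.1–A.3 are continuous-time counterparts of these matrix product arguments.

Covers preserve degrees, so covering arguments alone cannot give a bound below 1-WL. Our main step is a second way of transferring outcomes, which changes degrees. We combine it with a modular substitute for the common covering theorem of Leighton (1982).

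It matters that the circuit is fixed. Constant-depth circuits with fan-out compute OR exactly when their gates may depend on the input length (Takahashi & Tani, 2016).

## 3. Graph Neural Networks with Modular Sums

Graphs are finite, nonempty, simple and undirected. Each node $v$ has a feature $x_v$ from a fixed finite set. We write $|G|$ for the number of nodes and $NG$ for $N$ disjoint copies of $G$.

**Definition 1.** For $m\ge1$, *color refinement modulo $m$* is given by $c_0(v)=x_v$ and

$$c_{r+1}(v)=\big(c_r(v),\ \{\!\!\{c_r(u)\mid u\in\mathcal N(v)\}\!\!\}\bmod m\big),$$

where each multiplicity in the multiset is reduced modulo $m$. Two nodes are *$m$-equivalent* if their colors agree in every round. Two graphs are *$m$-equivalent* if, in every round, they have equally many nodes of each color.

Each round has finitely many possible colors. The functions of $c_r(v)$ are therefore precisely the outputs of $r$-layer MPNNs with finite state sets, arbitrary update functions, and messages summed in $\mathbb Z_m^d$ for some $d$. For $m=2^b$, this is $b$-bit addition with overflow.

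**Example 1.** With constant features, the complete graph $K_{2m+1}$ is $m$-equivalent to $2m+1$ isolated nodes.

## 4. Equivariant Quantum Graph Circuits without Error

### 4.1. Model Setup

We use the models of Mernyei et al. (2022). Each node carries a space $\mathbb C^s$, with $s=2^q$, and starts in a pure state determined by its feature. An EH-QGC applies the layers

$$\exp\Big(-i\Big(\sum_{e\in E}(h_t)_e+\sum_{v\in V}(h'_t)_v\Big)\Big),\qquad t=1,\dots,L.$$

Here $h'_t$ is a one-node Hermitian matrix, and $h_t$ is a two-node Hermitian matrix that commutes with the swap.

An EDU-QGC has two kinds of layers. A node layer applies one unitary to every node. An edge layer applies to every edge one swap-symmetric gate, diagonal in a basis $\{\beta_i\otimes\beta_j\}$, where $\{\beta_i\}$ is an orthonormal basis of $\mathbb C^s$. Taking logarithms in that basis shows that every EDU-QGC is an EH-QGC.

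Measuring all nodes gives an *outcome* $y\in[s]^V$, with amplitude $\operatorname{amp}(G,y)$. The outcome is *possible* if its amplitude is nonzero.

**Definition 2.** A circuit computes a node classifier $F$ *without error* if there is a map $\ell$ with $\ell(y_v)=F(G,v)$ for all graphs $G$, nodes $v$ and possible outcomes $y$. It computes a graph function $f$ *without error* if there is an aggregator $g$ that maps the histogram of every possible outcome on every graph $G$ to $f(G)$.

The second notion is the case $\epsilon=0$ of Definition 2 of Mernyei et al., with the size bound removed.

### 4.2. The Modulus of a Circuit

**Definition 3.** Let $\Gamma$ be the multiplicative group generated by all ratios of two eigenvalues of the same matrix $e^{-ih_t}$, for $t=1,\dots,L$. The *modulus* of the circuit is the number of roots of unity in $\Gamma$.

The modulus is finite because $\Gamma$ is finitely generated and abelian. It does not depend on the node terms or the initial states. For example, a circuit whose edge gates are all $CZ$ has modulus 2.

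## 5. Expressivity Results

### 5.1. Node Classifiers

**Theorem 1.** *For a node classifier $F$ and an integer $m\ge1$, the following are equivalent:*

1. *An EH-QGC whose modulus divides $m$ computes $F$ without error.*
2. *An EDU-QGC whose modulus divides $m$ computes $F$ without error.*
3. *For some $r$, the value $F(G,v)$ is a function of the color $c_r(v)$ of refinement modulo $m$.*

*Moreover, (2) holds with $r$ edge layers if and only if (3) holds with $r$ rounds.*

The proof runs the circuit on multigraphs. An amplitude is an exponential sum in the multiplicity of any one edge, with analytic coefficients. From this we deduce that, when two multigraphs are congruent modulo $m$, all their possible outcomes are possible on a common third one. Cyclic covers then turn parallel edges back into ordinary ones without losing outcomes (Appendix A).

An error-free prediction is therefore unchanged by congruences and by cyclic covers. We show that these two operations erase everything except the modular colors (Appendix B). Finally, a locality argument on trees bounds the number of rounds independently of the degrees (Appendix C.1).

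Example 1 gives the following consequence.

**Corollary 1.1.** *No EH-QGC decides without error whether a node is isolated, or whether it lies on a triangle.*

A one-layer MPNN with real-valued sums decides the first property. Error-free circuits are thus strictly weaker node classifiers than ordinary MPNNs.

### 5.2. Graph Functions

A graph-level prediction can be certain even when every node's measurement is random, so this case does not reduce to Theorem 1.

**Theorem 2.** *For graphs $G,H$ and an integer $m\ge1$, the following are equivalent:*

1. *$G$ and $H$ are $m$-equivalent.*
2. *For every $f$ computed without error by an EH-QGC whose modulus divides $m$, there is an $N_0\ge1$ such that $f(NG)=f(NH)$ for all positive multiples $N$ of $N_0$.*

*The equivalence also holds with EDU-QGCs in place of EH-QGCs.*

The proof is in Appendix C.2. If $f$ is additive over components, or unchanged by taking copies, the conclusion is simply $f(G)=f(H)$. Applying this to Example 1 gives:

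**Corollary 2.1.** *No EH-QGC decides without error whether a graph has an edge, has a triangle, or is bipartite. None computes without error the number of edges, the number of components, or the maximum degree.*

## 6. Analytical Evaluation

Statements about all graphs cannot be tested by simulation, so we examine their limits on two solvable tasks.

### 6.1. The parity of the number of edges

Give each node two qubits, in the state $|+\rangle|0\rangle$. On each edge, apply $CZ$ to the first qubits and $X\otimes X$ to the second. This circuit has modulus 2. The second qubit of $v$ now holds $\deg v\bmod 2$, and the first qubits hold the graph state $|G\rangle$. Multiplying its standard stabilizers (Hein et al., 2004) gives

$$\Big(\prod_v Z_v^{\deg v}X_v\Big)|G\rangle=(-1)^{|E|}|G\rangle .$$

Measure $X$ at nodes of even degree and $Y$ at the $o$ nodes of odd degree. The product of the results is $(-1)^{|E|+o/2}$, so the aggregator obtains $|E|\bmod2$ without error.

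This separates a triangle from three isolated nodes, although they are 2-equivalent. Hence Theorem 2 fails with $N_0=1$. On cycles, this is the parity law found by Mernyei et al. for their first experiment.

### 6.2. Detecting isolated nodes with small error

**Theorem 3.** *Let $0<\epsilon<1/2$. If an EDU-QGC with $q$ qubits per node and $r$ edge layers decides whether a node is isolated, with error probability at most $\epsilon$ at each node of each graph, then*

$$qr\ge\log_2\frac{1-\epsilon}{\epsilon}.$$

*One edge layer and $q=\lceil\log_2(1/\epsilon)\rceil$ suffice.*

At fixed depth, this task therefore needs $\Theta(\log(1/\epsilon))$ qubits per node. The proof is in Appendix C.3.

## 7. Conclusions, Discussions, and Outlook

A fixed EH-QGC that classifies nodes with certainty can be replaced by a classical network of modular counters. Non-commuting interactions and irrational angles add no such classifiers. Any gain over 1-WL at the node level must come from tolerating errors or from restricting the inputs.

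For graph functions, we have determined the distinguishing power up to copies, but we have not listed all computable functions. Section 6.1 shows that such a list must include global congruences that color refinement modulo $m$ does not see. We also leave open whether $N_0$ can be bounded in terms of the circuit alone, and whether Theorem 3 has an analogue for EH-QGCs.

## References

- Abboud, R., Ceylan, İ. İ., Grohe, M., and Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- Angluin, D. Local and global properties in networks of processors. *STOC*, 1980.
- Barceló, P., et al. The logical expressiveness of graph neural networks. *ICLR*, 2020.
- Beasley, S. and Montanaro, A. Testing graph isomorphism using simple quantum circuits. arXiv:2610.19962, 2026.
- Coiteux-Roy, X., Flin, M., de Gois, C., Renou, M.-O., Suomela, J., and Veeren, I. Distributed quantum algorithms cannot color cycles with probability 1. arXiv:2608.11720, 2026.
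- Di Molfetta, G. and Camilli, P. A quantum analogue of the covering lemma: Limits of exact anonymous computation. arXiv:2610.15601, 2026.
- Hein, M., Eisert, J., and Briegel, H. J. Multiparty entanglement in graph states. *Phys. Rev. A* 69, 2004.
- Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1976.
- Leighton, F. T. Finite common coverings of graphs. *J. Combin. Theory B* 33, 1982.
- Lieb, E. H. and Robinson, D. W. The finite group velocity of quantum spin systems. *Commun. Math. Phys.* 28, 1972.
- Mernyei, P., Meichanetzidis, K., and Ceylan, İ. İ. Equivariant quantum graph circuits. *ICML*, 2022. arXiv:2112.05261.
- Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- Nachtergaele, B., Sims, R., and Young, A. Quasi-locality bounds for quantum lattice systems I. *J. Math. Phys.* 60, 2019.
- Raj, S., et al. Scalable message-passing quantum graph neural networks in the Weisfeiler-Leman hierarchy. arXiv:2606.26873, 2026.
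- Simon, B. *Trace Ideals and Their Applications*. AMS, 2005.
- Takahashi, Y. and Tani, S. Collapse of the hierarchy of constant-depth exact quantum circuits. *Comput. Complexity* 25, 2016.
- Tani, S., Kobayashi, H., and Matsumoto, K. Exact quantum algorithms for the leader election problem. *ACM Trans. Comput. Theory* 4, 2012.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

## A. Transferring Outcomes between Graphs

Fix an EH-QGC whose modulus divides $m$. A *multigraph* may have parallel edges but has no loops, and $G_{uv}$ denotes the number of edges between $u$ and $v$. Each parallel edge contributes its own term to the Hamiltonian. Two multigraphs on the same nodes and features are *congruent* if their multiplicities agree modulo $m$.

### A.1. Cyclic covers

Orient the edges of $G$ and assign each edge $e$ a *voltage* $\alpha(e)\in\mathbb Z_n$. The resulting *cyclic cover* has nodes $V\times\mathbb Z_n$. For each edge $e:u\to v$ and each $i$, it has an edge from $(u,i)$ to $(v,i+\alpha(e))$. Features are inherited from $G$, and an outcome $y$ *lifts* to $\tilde y_{(v,i)}=y_v$.

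The cover is *elementary* if the voltage is 1 on a set $S$ of edges and 0 elsewhere, and no node is both a tail and a head of edges in $S$. We then write $G^{(n)}$ for it. Taking $S=\emptyset$ gives $nG$.

**Lemma A.1.** *For all $G$, $S$ and $y$, there is a trace-class operator $T$ with $\operatorname{amp}(G^{(n)},\tilde y)=\operatorname{tr}T^n$ for every $n\ge1$.*

*Proof.* View the circuit as evolution over the time interval $[0,L]$ under a piecewise constant Hamiltonian. Write its edge term as $\sum_{j=1}^{s^2}A_j(t)\otimes B_j(t)$, where all factors have norm at most $\kappa$.

Let $\Omega$ be the set of finite sequences of events $\omega=((t_1,j_1),\dots,(t_k,j_k))$ with $0<t_1<\dots<t_k<L$, and put $|\omega|=k$. Use Lebesgue measure on the times and counting measure on the indices, giving the empty sequence mass 1. Then

$$\int_\Omega c^{|\omega|}\,d\omega=e^{cs^2L}<\infty\qquad\text{for every }c>0. \tag{1}$$

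Expand the evolution in a Dyson series in the edge terms, and sort the events by edge. Every term is a tensor product over nodes, so

$$\operatorname{amp}(G,y)=\int_{\Omega^E}\prod_v\tau_v\big((\omega_e)_{e\ni v}\big)\,d\omega .$$

Here $\tau_v$ is the amplitude for node $v$ to pass from its initial state to $y_v$ under the node terms alone, with insertions at the times of the events. We insert $-iA_j(t)$ for an event on an outgoing edge and $B_j(t)$ for one on an incoming edge. Coinciding times form a null set. Since $|\tau_v|\le\prod_{e\ni v}\kappa^{|\omega_e|}$, the integral converges absolutely. The same formula holds on $G^{(n)}$, with the function $\tau_v$ at each node $(v,i)$.

Let $U$ be the set of tails of $S$. All edges of $S$ run from $U$ to $V\setminus U$. Let $S'$ be the set of other edges between these two sets. Define $P(\omega_S,\omega_{S'})$ by integrating $\prod_{v\notin U}\tau_v$ over the edges inside $V\setminus U$. Define $Q(\omega_{S'},\omega_S)$ by integrating $\prod_{v\in U}\tau_v$ over the edges inside $U$.

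By (1), both kernels are square-integrable. They define Hilbert–Schmidt operators between $L^2(\Omega^S)$ and $L^2(\Omega^{S'})$, where $L^2(\Omega^\emptyset)=\mathbb C$. Hence $T=PQ$ is trace class. The cover $G^{(n)}$ is a ring of $2n$ pieces, alternately copies of $V\setminus U$ and of $U$, joined alternately by copies of $S'$ and of $S$. Its amplitude is the cyclic integral of these kernels, which equals $\operatorname{tr}(PQ)^n$. ∎

**Lemma A.2.** *For every elementary cover $G^{(n)}$, there is an $N\ge2$ such that all possible outcomes of $G$ and of $G^{(n)}$ lift to possible outcomes of $G^{(nN)}$.*

*Proof.* The multigraph $G^{(nN)}$ is an $N$-fold elementary cover of $G^{(n)}$, using the copies of $S$ from level $n-1$ to level 0. Apply Lemma A.1 to each possible outcome of $G^{(n)}$. Apply it also to each possible outcome of $G$, and take the $n$-th power of the operator. This gives finitely many trace-class operators $T$, and we need $\operatorname{tr}T^N\ne0$ for all of them.

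By Lidskii's theorem (Simon, 2005, Chapter 3), the eigenvalues of a trace-class operator are absolutely summable and add up to its trace. Each $T$ is a power of an operator with nonzero trace, so its spectral radius $\varrho$ is positive. Finitely many eigenvalues have absolute value $\varrho$, and the others contribute $o(\varrho^N)$ to $\operatorname{tr}T^N$.

By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $N$ with $\operatorname{Re}(\lambda/|\lambda|)^N>1/2$ for all the dominant eigenvalues $\lambda$ of all these operators. Any sufficiently large such $N$ works. ∎

**Lemma A.3.** *Every multigraph has iterated elementary covers of arbitrarily large girth on which the lifts of all its possible outcomes are possible. In particular, it has such a cover that is simple.*

*Proof.* We count two parallel edges as a cycle of length 2. For each edge $e$ of $G$ in turn, apply Lemma A.2 with $n=1$ to the current cover, taking for $S$ the edges above $e$. The result has nodes $V\times\prod_e\mathbb Z_{N_e}$ with all $N_e\ge2$, and crossing $e$ changes coordinate $e$ by $\pm1$.

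A cycle of this cover projects to a closed non-backtracking walk in $G$. That walk is not itself a cycle, since a cycle changes some coordinate by $\pm1$. So it contains a strictly shorter cycle. Thus the girth increases whenever it is finite, and we repeat the construction. ∎

### A.2. Congruent multigraphs

**Lemma A.4.** *If $G$ and $G'$ are congruent, there is a multigraph on the same nodes on which all possible outcomes of $G$ and of $G'$ are possible.*

*Proof.* Shifting $h_t$ by a scalar changes only a global phase. We may therefore assume that all eigenvalues of $e^{-ih_t}$ lie in $\Gamma$.

Fix a pair $u,v$ in any multigraph and let its multiplicity $k\ge0$ vary. A layer then has Hamiltonian $kh+R$, where $h=(h_t)_{uv}$ and $R$ does not depend on $k$. Rellich's theorem says that a Hermitian matrix depending analytically on a real parameter has analytic eigenvalues and eigenprojections (Kato, 1976, Theorem II.6.1). Hence

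$$\theta h+(1-\theta)R=\sum_j\lambda_j(\theta)P_j(\theta),$$

with $\lambda_j$ and $P_j$ analytic on all of $\mathbb R$. For $\theta=k/(k+1)$, the matrix $kh+R$ has the eigenprojections $P_j(\theta)$ and the eigenvalues

$$(k+1)\lambda_j(\theta)=k\lambda_j(1)+\Big[\lambda_j(1)+\frac{\lambda_j(\theta)-\lambda_j(1)}{1-\theta}\Big].$$

The bracket is analytic on $\mathbb R$, and $\lambda_j(1)$ is an eigenvalue of $h_t$. Multiplying the layers, we find that every amplitude is a finite sum

$$\sum_{\gamma\in\Gamma}\gamma^k\,\Phi_\gamma\Big(\frac k{k+1}\Big)\qquad\text{for all integers }k\ge0. \tag{2}$$

The coefficients $\Phi_\gamma$ lie in the integral domain $\mathcal O$ of complex-valued analytic functions on $\mathbb R$.

As is usual for linear recurrences, we remove the roots of unity by restricting to a residue class $k=k_0+mj$, with $0\le k_0<m$. The group $\Gamma^m=\{\gamma^m:\gamma\in\Gamma\}$ is finitely generated and torsion-free. The group ring $\mathcal O[\Gamma^m]$ is therefore a Laurent polynomial ring over $\mathcal O$, and so an integral domain. On this residue class, (2) is the image of a fixed element of $\mathcal O[\Gamma^m]$ under the ring homomorphisms

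$$\operatorname{ev}_j:\ \sum_\delta\Psi_\delta\,[\delta]\ \mapsto\ \sum_\delta\delta^j\,\Psi_\delta(\theta_j),\qquad\theta_j=\frac{k_0+mj}{k_0+mj+1}.$$

Every nonzero element has a nonzero evaluation. To see this, let $d$ be the least order of vanishing at 1 among its nonzero coefficients. As $j\to\infty$, its evaluations are

$$(1-\theta_j)^d\Big(\sum_\delta b_\delta\delta^j+o(1)\Big),$$

where the constants $b_\delta$ are not all zero. The $\delta$ are distinct points of the unit circle, so the long-run mean of $|\sum_\delta b_\delta\delta^j|^2$ is $\sum_\delta|b_\delta|^2>0$. Thus infinitely many evaluations are nonzero.

Now take $k_0\equiv G_{uv}\equiv G'_{uv}$. Each possible outcome of $G$, and each possible outcome of $G'$, gives an element of $\mathcal O[\Gamma^m]$. That element is nonzero, because its evaluation at the original multiplicity is nonzero. The product of all these elements is then nonzero, so it has a nonzero evaluation.

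We have found one multiplicity that can be given to $u,v$ in both multigraphs without either losing a possible outcome. Doing this for every pair in turn makes the two multigraphs equal. ∎

## B. From Covers and Congruences to Modular Colors

**Definition 4.** An isomorphism-invariant function $I$ on multigraphs is *stable* if it is unchanged by elementary covers and by congruences. An isomorphism-invariant node function $F$ is *stable* if

$$F(G^{(n)},(v,i))=F(G',v)=F(G\sqcup Z,v)=F(G,v)$$

for every elementary cover $G^{(n)}$, every $G'$ congruent to $G$, and every multigraph $Z$.

We call a node map $\varphi:K\to G$ *invisible* if $I(K)=I(G)$ and $F(K,x)=F(G,\varphi(x))$ for all stable $I$ and $F$ and all nodes $x$.

### B.1. Error-free predictions are stable

Let $\nu(y)\in\mathbb Q^s$ be the histogram of $y$ divided by the number of nodes. For an aggregator $g$, the *germ* of $y$ is the function $N\mapsto g(N\nu(y))$. Two such functions are identified if they agree on all positive multiples of some integer.

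**Lemma B.1.** *If the circuit computes a node classifier without error, that classifier extends to a stable node function. If it computes a graph function without error, then all possible outcomes of a multigraph $G$ have the same germ $I(G)$, and $I$ is stable.*

*Proof.* On a simple graph, the label $\ell(y_v)$ does not depend on the possible outcome $y$. In the graph-level case, repeating $y$ gives a possible outcome on disjoint copies of $G$. Thus $g(N\nu(y))=f((N/|G|)G)$ whenever $|G|$ divides $N$, and the germ does not depend on $y$.

Lifting preserves node labels and $\nu$. By Lemma A.3, both independence statements therefore hold on multigraphs too. Lemma A.2 now gives invariance under elementary covers, and Lemma A.4 gives invariance under congruences. Finally, amplitudes factor over disjoint unions, so adding a component does not change a node's label. ∎

### B.2. Two families of invisible maps

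**Lemma B.2.** *Every cyclic cover $K\to G$ is invisible.*

*Proof.* Let the voltages be $\alpha(e)\in\mathbb Z_n$. For each edge $e$ of $G$ in turn, take the $n$-fold elementary cover along the edges above $e$. Starting from $G$, this yields a multigraph $\hat G$ with nodes $(v,z)$, where $z\in\mathbb Z_n^E$. Starting from $K$, it yields $\hat K$ with nodes $(v,i,z)$.

The quantity $i-\sum_e\alpha(e)z_e$ is constant along the edges of $\hat K$. Hence $\hat K$ consists of $n$ copies of $\hat G$, compatibly with the projections to $G$. The maps $\hat K\to K$ and $\hat K\to\hat G\to G$ are compositions of elementary covers, and the claim follows. ∎

A *modular cover with $n$ sheets* is a feature-preserving node map $\varphi:K\to G$ whose fibers have size $n$ and contain no edges, and which satisfies

$$\sum_{x'\in\varphi^{-1}(v)}K_{xx'}\equiv G_{\varphi(x)v}\pmod m\qquad\text{for all }x,v.$$

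**Lemma B.3.** *If $p$ is a prime that does not divide $m$, every modular cover with $p$ sheets is invisible.*

*Proof.* Identify each fiber with $\mathbb F_p$. The block of $K$ between the fibers of $u$ and $v$ has all row and column sums congruent to $G_{uv}$. Subtract $G_{uv}$ times the identity, to obtain a matrix $M$ over $\mathbb Z_m$ with zero row and column sums.

For an affine permutation $\eta$ of $\mathbb F_p$, put $\mu(\eta)=p^{-1}\sum_kM_{k,\eta(k)}\in\mathbb Z_m$. Given $k\ne i$ and $l\ne j$, exactly one affine permutation sends $i$ to $j$ and $k$ to $l$. Consequently,

$$\sum_{\eta:\,\eta(i)=j}\mu(\eta)=p^{-1}\Big((p-1)M_{ij}+\sum_{k\ne i,\ l\ne j}M_{kl}\Big)=M_{ij}.$$

The identity is also affine, so the original block is congruent to a sum of affine permutation matrices.

Do this once for each unordered pair $u,v$. Let $G'$ have one edge $u\to v$ for each summand $i\mapsto\alpha i+\beta$. Let $K'$ have the corresponding edges $(u,i)\to(v,\alpha i+\beta)$. Then $G'$ is congruent to $G$, and $K'$ is congruent to $K$.

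Define two more multigraphs, using a coordinate $\lambda\in\mathbb F_p^\times$:

$$G'':\ (u,\lambda)\to(v,\alpha\lambda),\qquad K'':\ (u,i,\lambda)\to(v,\alpha i+\beta,\alpha\lambda).$$

Since $\mathbb F_p^\times$ is cyclic, $G''\to G'$ and $K''\to K'$ are cyclic covers. In the coordinate $j=i/\lambda$, an edge of $K''$ adds $\beta/(\alpha\lambda)$ to $j$. So $K''\to G''$ is a cyclic cover as well. All these maps commute with the projections to the nodes of $G$, and Lemma B.2 completes the proof. ∎

### B.3. A common modular cover

Call $G$ and $H$ *matched* if they have the same nodes $V$ and features, and $V$ has a partition into classes with these properties:

- Features are constant on each class.
- If $u,w$ lie in one class, then $\sum_{z\in C}G_{uz}\equiv\sum_{z\in C}H_{wz}\pmod m$ for every class $C$.
- The classes are divided into two sides, and every edge of $G$ or $H$ joins opposite sides.

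Let $\sigma$ be a permutation of $V$ whose cycles are the classes. Choose a prime $p\equiv1\pmod m$, and put $W=V\times\{0,\dots,p-1\}\times\mathbb Z_m$. Define

$$\pi(w,i,a)=w,\qquad\varphi(w,i,a)=\begin{cases}\sigma(w)&\text{if }i\ne0\text{ and }a=0,\\ w&\text{otherwise.}\end{cases}$$

**Lemma B.4.** *For matched $G$ and $H$, there is a multigraph $K$ on $W$ such that $\pi:K\to H$ is invisible and $\varphi:K\to G$ is a modular cover with $pm$ sheets.*

*Proof.* We work over $\mathbb Z_m$, and write $e_z$ for the standard basis vectors. If $u,w$ lie in one class, the difference of rows $G_{u\cdot}-H_{w\cdot}$ sums to zero on every class. We can therefore write

$$G_{u\cdot}-H_{w\cdot}=\sum_z\xi(u,w,z)\,(e_{\sigma(z)}-e_z), \tag{3}$$

where $\xi(u,w,z)=0$ unless $z$ is on the side opposite to $w$. For $x=(w,i,a)$, define

$$\begin{aligned}
B_{x,(z,1,b)}&=\xi\big(\varphi(w,i,a-b),w,z\big),\\
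B_{x,(z,0,b)}&=-\xi\big(\varphi(w,i,a-b),w,z\big)+[i\ne0]\,[a=b]\,H_{wz},\\
D_{x,(z,0,b)}&=[i=0]\,[a=b]\,H_{wz}.
\end{aligned}$$

All other entries are zero. The matrix $K=D+B+B^{\mathsf T}$ is symmetric and only joins opposite sides. We read its entries as multiplicities in $\{0,\dots,m-1\}$, and give $(w,i,a)$ the feature of $w$.

Both $\pi$ and $\varphi$ preserve classes, so their fibers contain no edges. For fixed $(i,a)$, both are bijections onto $V$, so their fibers have size $pm$. It remains to sum the rows of $K$ over these fibers.

*The term $B^{\mathsf T}$ contributes zero.* Partition $W$ into the sets $\{(w,i,a):i\ne0\}$, of size $p-1$, and the sets $\{(w,0,a):a\in\mathbb Z_m\}$, of size $m$. On each set, $\pi$ and $\varphi$ are constant and the rows of $B$ are identical. Both sizes are divisible by $m$. Hence every column of $B$ sums to zero over every fiber.

*The term $D+B$ gives the required sums.* In row $x=(w,i,a)$, the terms involving $H$ place $H_{wz}$ at $(z,0,a)$, which both maps send to $z$. They contribute $H_{w\cdot}$. The terms involving $\xi$ cancel in pairs under $\pi$. Under $\varphi$ they cancel for $b\ne0$, and for $b=0$ they contribute $G_{\varphi(x)\cdot}-H_{w\cdot}$, by (3). The totals are $H_{\pi(x)\cdot}$ under $\pi$ and $G_{\varphi(x)\cdot}$ under $\varphi$.

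Thus both maps are modular covers. Finally, the entries of $K$ depend on the last coordinates only through their difference. So $K$ is a cyclic cover of a multigraph on $V\times\{0,\dots,p-1\}$, which is in turn a modular cover of $H$ with $p$ sheets. By Lemmas B.2 and B.3, $\pi$ is invisible. ∎

**Lemma B.5.** *Stable node functions agree on $m$-equivalent nodes. Stable graph functions agree on $m$-equivalent graphs.*

*Proof.* Let $G,H$ be $m$-equivalent. Run refinement modulo $m$ on $G\sqcup H$ until the partition stops changing. Each class has equally many nodes in both graphs, so we may identify their node sets class by class. Replace both graphs by their bipartite double covers, splitting each class in two. These covers are cyclic, hence invisible, and the resulting graphs are matched.

Take $K$ from Lemma B.4 and put $n=pm$. By Bertrand's postulate, there is a prime $p'$ with $n<p'\le2n$. It does not divide $m$. Extending $\varphi$ by identity maps gives a modular cover

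$$K\sqcup(p'-n)G\to G \tag{4}$$

with $p'$ sheets. It is invisible by Lemma B.3.

*Node functions.* By taking a disjoint union, we may assume that the two nodes lie in one graph. Apply the construction with $H=G$. For $x=(w,1,0)$, invisibility of $\pi$ and of (4) gives

$$F(G,w)=F(K,x)=F(G,\sigma(w)).$$

Hence $F$ is constant on each class.

*Graph functions.* Write $Y\approx Y'$ if all stable graph functions agree on $Y$ and $Y'$. Note that $NY\approx Y$. We claim that

$$Y\approx Y'\ \text{ and }\ |Y|=|Y'|\quad\Longrightarrow\quad Y\sqcup Z\approx Y'\sqcup Z. \tag{5}$$

For fixed $k$ and $Z$, the operation $A\mapsto kA\sqcup|A|Z$ takes elementary covers to elementary covers and congruences to congruences. Composing a stable function with it gives a stable function. Taking $k=|Y|$ yields $k(Y\sqcup Z)\approx k(Y'\sqcup Z)$, which proves (5).

By (4), we have $K\sqcup(p'-n)G\approx p'G$. Adding $2n-p'$ copies of $G$ and using (5) gives $K\sqcup nG\approx G$. Invisibility of $\pi$ gives $K\approx nH$, so (5) also gives $K\sqcup nG\approx H\sqcup G$. Therefore $G\approx G\sqcup H$. By symmetry, $H\approx G\sqcup H$. ∎

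## C. Proofs of Expressivity Results

### C.1. Proof of Theorem 1: Node classifiers

We use the following standard consequence of the Lieb–Robinson bound (Lieb & Robinson, 1972). See Nachtergaele et al. (2019, Section 3) for the version with time dependence and arbitrary one-site terms.

**Locality bound.** *For all $\Delta$ and $J$ there is an $R(\Delta,J)$ with the following property. Place finite-dimensional sites on a graph of maximum degree at most $\Delta$, starting in a product state. Let them evolve under a piecewise constant Hamiltonian with arbitrary one-site terms and with edge terms satisfying $\int\max_e\|h_e(t)\|\,dt\le J$. For $r\ge R(\Delta,J)$, deleting all sites at distance more than $r$ from a site $v$ changes the probability of any measurement event at $v$ by less than $1/2$.*

Let $T_r(G,v)$ be the rooted tree of non-backtracking walks of length at most $r$ from $v$, with inherited features. For a rooted tree $T$, write $F(T)$ for the value at its root.

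**Lemma C.1.** *If an EH-QGC computes $F$ without error, there is an $R$ such that $F(G,v)=F(T_R(G,v))$ for all $G$ and $v$. For an EDU-QGC, one can take $R$ to be the number of edge layers.*

*Proof.* Put $J=\sum_t\|h_t\|$ and $R=R(2,J)$. Consider a rooted tree with a node $w$ at depth $R+1$. Removing the edges of the path from the root to $w$ splits the tree into $R+2$ pieces. Regard each piece as one site, with all its internal terms as one-site terms. These sites form a path, whatever the degrees in the tree.

By the locality bound, deleting the subtree at $w$ changes the probability of each root label by less than $1/2$. These probabilities are 0 or 1, so the label is unchanged. Repeating this, we may prune every tree to depth $R$.

Now let $G$ have maximum degree $\Delta$, and take $r\ge\max(R,R(\Delta,J))$. Lemma A.3 gives a cover of girth greater than $2r+1$ in which every lift of $v$ has the label $F(G,v)$. The ball of radius $r$ around such a lift is $T_r(G,v)$. The locality bound and pruning give

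$$F(G,v)=F(T_r(G,v))=F(T_R(G,v)).$$

In an EDU-QGC, the gates of an edge layer commute. Conjugating an observable by that layer therefore involves only the edges meeting its support. The output distribution at a node thus depends only on the ball whose radius is the number of edge layers, and the same cover argument applies. ∎

Call a rooted tree *reduced* if no node has $m$ children with isomorphic subtrees.

**Lemma C.2.** *Every rooted tree can be pruned to a reduced tree with an $m$-equivalent root. Two reduced trees of depth at most $R$ whose roots have the same color $c_R$ are isomorphic.*

*Proof.* Suppose that $m$ siblings have isomorphic subtrees. Automorphisms permute them, so they have equal colors in every round and contribute zero modulo $m$ to their parent. By induction on the round, deleting their subtrees changes no color of a remaining node. Repeating this proves the first claim.

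For the second, define colors $d_r$ by the rule of Definition 1, but counting only children. We claim that $d_r(w)$ is determined by $c_r(w)$ together with the color $c_r$ of its parent, if it has one. This is clear for $r=0$. From $c_{r+1}(w)$, subtracting the parent's contribution gives the counts modulo $m$ of the colors $c_r$ among the children. By induction, these counts and $c_r(w)$ determine the counts modulo $m$ of their colors $d_r$. This proves the claim for $r+1$.

In particular, $c_R$ determines $d_R$ at the root. A reduced tree of depth at most $R$ is determined by the color $d_R$ of its root. This follows by induction on $R$, since each isomorphism type of child subtree occurs fewer than $m$ times. ∎

*Proof of Theorem 1.* Statement (2) implies (1), because every EDU-QGC is an EH-QGC.

Assume (1). By Lemmas B.1 and B.5, $F$ agrees on $m$-equivalent nodes. By Lemmas C.1 and C.2, $F(G,v)$ therefore equals the value of $F$ on a reduced pruning of $T_R(G,v)$. The root of that tree has color $c_R(v)$, and this color determines the tree. So (3) holds with $R$ rounds. For an EDU-QGC, $R$ is the number of edge layers.

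Assume (3). We adapt the simulation of Mernyei et al. (2022). Each node has registers for $c_0,\dots,c_r$, with the first initialized to its feature. For each round $j<r$ and each color $c$ of that round, it also has a $\mathbb Z_m$-counter, initially zero, with increment operator $X_c$.

The edge gate of round $j$ applies $X_{c'}\otimes X_c$ when its endpoints have colors $c$ and $c'$. It is swap-symmetric, and it is diagonal once the counters are written in the Fourier basis. Its $m$-th power is the identity, so the modulus divides $m$. A node layer then reversibly writes $c_{j+1}$ into its register. Unused basis states pad the dimension to a power of two. This computes $c_r$ without error, using $r$ edge layers. ∎

### C.2. Proof of Theorem 2: Graph functions

Let $G,H$ be $m$-equivalent, so that $|G|=|H|$. By Lemmas B.1 and B.5, their germs agree. These germs are represented by $N\mapsto f((N/|G|)G)$ and $N\mapsto f((N/|H|)H)$, which gives (2).

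If $G,H$ are not $m$-equivalent, some color of some round occurs a different number of times in them. The EDU-QGC of Theorem 1 computes the colors of that round without error. Let the aggregator count the chosen color. Then $f(NG)=Nf(G)\ne Nf(H)=f(NH)$ for every $N\ge1$. ∎

### C.3. Proof of Theorem 3: Isolated nodes

Run the circuit on a star with $k$ leaves and constant features. At each edge layer, expand the center in the basis that diagonalizes the gate. This gives $s^r$ histories $b$. Given $b$, all leaves evolve separately and identically. The final state is therefore

$$\sum_b\psi_b\otimes\eta_b^{\otimes k},$$

where the $\eta_b$ are unit vectors, and neither $\psi_b$ nor $\eta_b$ depends on $k$. Let $\Pi$ project onto the center's answer "isolated". This answer has probability

$$p_k=\sum_{b,b'}\langle\Pi\psi_b,\Pi\psi_{b'}\rangle\,\langle\eta_b,\eta_{b'}\rangle^k .$$

Group the histories into classes $C$ on which the vectors $\eta_b$ are parallel. By Dirichlet's theorem, we can let $k\to\infty$ so that the $k$-th powers of all overlaps within classes tend to 1. Those between classes tend to 0. By Cauchy–Schwarz, the limit along this sequence satisfies

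$$\lim p_k=\sum_C\Big\|\sum_{b\in C}\Pi\psi_b\Big\|^2\ \ge\ s^{-r}\Big\|\sum_b\Pi\psi_b\Big\|^2=s^{-r}p_0 .$$

Correctness requires $p_0\ge1-\epsilon$ and $p_k\le\epsilon$ for $k\ge1$. Hence $2^{qr}=s^r\ge(1-\epsilon)/\epsilon$.

For the upper bound, use one edge layer to prepare $q$ independent copies of the graph state, and measure every qubit in the $X$ basis. A node answers "isolated" if all its results are $+1$. An isolated node always does so. At any other node, each qubit is maximally mixed, so this happens with probability $2^{-q}\le\epsilon$. ∎
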